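# The Optimal Consistency of Graph Canonization on Common Subgraphs of Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph canonization gives every node a distinct label, which a graph neural network (GNN) can use as a positional encoding. To make such encodings stable, Dong et al. require two graphs to receive the same labels on a common subgraph, and they meet this requirement with side information such as gene names. We ask how much of this consistency graph structure alone can supply.

Let two $G(n,p)$ graphs share an induced subgraph on a fraction $s$ of their nodes, and label them separately. For $p\le 1/2$ with $\log(1/p)=o(\log n/\log\log n)$, we find an explicit $\kappa(n,p)$ such that almost all shared nodes can keep their labels if and only if $1-s\ll 1/\kappa$. For fixed $p$, $\kappa$ is asymptotic to the clique number, and the optimal probability of keeping a label at a fixed overlap $s$ is
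$$n^{-\min\{1,\;2\log s/\log p\}+o(1)}.$$
Thus canonization can beat chance by a polynomial factor exactly when $s>\sqrt p$. The threshold is not monotone in the density: $\kappa$ falls to $\sqrt{2\log_2 n}$ at $p=2^{-\sqrt{8\log_2 n}}$ and then grows again.

## 1 Introduction

Message-passing GNNs cannot distinguish graphs that colour refinement fails to distinguish (Xu et al., 2019). Dong et al. (2023) remove this limitation by attaching a canonical label to each node. They also point out the cost. Under individualization-refinement algorithms, a small change to a graph can change every label.

Their remedy is *universal graph canonization*, a discrete colouring that agrees on the common subgraphs of the graphs in a dataset. In their applications it comes from identities that the nodes already have, such as genes, brain regions or grid positions. This leaves open what is possible without identities. If two graphs describe mostly the same nodes, can some canonization, run on each graph separately, give those nodes the same labels? How large must the common subgraph be?

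We answer this for random graphs, optimizing over all labeling rules regardless of running time. The answer has a simple interpretation. A node can be recognized by a small subgraph around it that occurs nowhere else. A subgraph on $t$ nodes becomes that rare at about $t\log n/\log(1/p)$ edges, and $n$ different such subgraphs are needed to name all nodes. Let $\kappa$ be the first size at which there are enough of them. Such a subgraph lies inside the common part with probability about $s^\kappa$. We prove that no other way of recognizing nodes improves this exponent.

We make three contributions. 1) We bound the consistency of every injective labeling rule by $s^{(1-\delta)\kappa}$, plus a polynomially small term, for every fixed $\delta>0$. 2) We construct a canonization with consistency at least $s^{(1+\delta)\kappa}/9$, which tends to one when $s^\kappa$ does. 3) We deduce the overlap threshold, the transition at $s=\sqrt p$, and, for $p=1/2$, the threshold for all common nodes to agree at once.

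### 1.1 Other Related Works

Babai, Erdős and Selkow (1980) canonize almost all graphs by adjacency to a few anchor nodes. Mitzenmacher and Morgan (2017) and Dai et al. (2018) analyze the robustness of this labeling under edge changes. Kazemi et al. (2015) study the alignment of partly overlapping graphs when both graphs are available. Barak et al. (2019) align correlated graphs through a large family of individually rare subgraphs, and our construction borrows that idea. Dym et al. (2024) prove that continuous canonization of point clouds is impossible. To our knowledge, optimal consistency under a change of the node set has not been studied.

Bogdanov and Mossel (2010) use hypercontractivity to bound the probability of extracting common bits from strings with independent noise. Replacing nodes does not give independent edge noise, and our bound relies on permutation symmetry, in the spirit of Bourgain and Kalai (1997). We credit individual techniques where we use them.

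## 2 Graph Canonization and Consistency on Common Subgraphs

Logarithms are natural unless marked, and $h$ is the binary entropy function. Throughout,
$$p\le \tfrac12,\qquad L=\log(1/p)=o(\log n/\log\log n),\qquad \omega=\frac{2\log n}{L},\qquad d=\frac\omega2 .$$
The clique number of $G(n,p)$ is asymptotic to $\omega$. Densities above $1/2$ are covered by taking complements.

### 2.1 Consistency and the Critical Size

Let $G_1\sim G(n,p)$ on $V=[n]$. Put each node in a set $C$ independently with probability $s\in(0,1]$. Obtain $G_2$ by resampling every pair of nodes that is not contained in $C$. Then $G_2\sim G(n,p)$ and $G_1[C]=G_2[C]$.

A *colouring rule* $\tau$ assigns to each graph on $V$ an injection $V\to\mathbb N$. It is a *canonization* if the injection is onto $[n]$ and the relabeled graph depends only on the isomorphism class of the input.

**Definition 2.1 (Consistency).** Apply $\tau$ to $G_1$ and $G_2$ after shuffling the node names of each graph independently and uniformly. For a fixed node $o$, the consistency $\mathrm{Con}_s(\tau)$ is the probability that $o$ receives the same colour in both graphs, given $o\in C$.

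The shuffle prevents a rule from reading identities off the node names.

**Definition 2.2 (Critical size).** For $t\ge\omega$ put $\Psi(t)=\frac{t^2}{2}h(\omega/t)$. The critical size $\kappa=\kappa(n,p)$ is the solution of $\Psi(\kappa)=\log n$.

Here $\Psi(t)$ approximates the logarithm of the number of graphs with $t$ nodes and $dt$ edges. Since $h(x)/x$ is decreasing, $\Psi(t)/t$ increases from $0$ to $\infty$. Hence $\kappa$ is well defined, and
$$\Psi(t)\le \tfrac t\kappa\log n\quad(\omega\le t\le\kappa),\qquad \Psi(t)\ge \tfrac t\kappa\log n\quad(t\ge\kappa). \tag{1}$$
Equivalently, $x=\omega/\kappa$ solves
$$h(x)/x^2=L^2/(2\log n). \tag{2}$$

The proofs distinguish two cases. By passing to subsequences, we may assume that one of them holds for all $n$.

- In the **dense case**, $L\le(\log n)^{1/3}$. Then $\kappa\sim\omega$ by (2).
- In the **sparse case**, $L>(\log n)^{1/3}$. Since $h(x)\ge x$ for $x\le1/3$, we have $\kappa\le\max\{3\omega,L\}=o(\log n/\log\log n)$.

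### 2.2 The Limit for All Colouring Rules

Let $x_e$ indicate that the pair $e$ is an edge. The functions
$$\chi_H=\prod_{e\in H}\frac{x_e-p}{\sqrt{p(1-p)}},$$
indexed by sets $H$ of pairs, form an orthonormal basis under $G(n,p)$. The *order* of $H$ is the number of nodes other than $o$ that it touches. A function has order at most $K$ if its expansion uses only sets of order at most $K$. It is *invariant* if it is unchanged by all node permutations that fix $o$.

In the next two lemmas, $\delta\in(0,1)$ is fixed and $K=\lfloor(1-\delta)\kappa\rfloor$. The family $(f_i)$ consists of at most $2n$ invariant functions of order at most $K$ with $\mathbb Ef_i^2\le1$.

**Lemma 2.3.** *In the dense case, $\mathbb E\max_i f_i^2\le n^{o(1)}$.*

**Lemma 2.4.** *In the sparse case, $\mathbb E\max_i|f_i|\le n^{(1-\delta)/2+o(1)}$.*

By comparison, the normalized indicators of $n$ equally likely labels have maximum $\sqrt n$. The lemmas therefore force a labeling to have almost all its weight above order $K$.

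**Theorem 2.5.** *For fixed $\delta\in(0,1)$ and large $n$, every colouring rule $\tau$ and every $s$ satisfy*
$$\mathrm{Con}_s(\tau)\le s^{(1-\delta)\kappa}+n^{-\delta/3}.$$
*In the dense case, $n^{-\delta/3}$ can be replaced by $n^{-1+o(1)}$.*

Appendix A derives the theorem from the lemmas, which are proved in Appendices B and C. By conditioning, the theorem also covers rules with a shared random seed.

## 3 Graph Canonization by Fingerprints

### 3.1 Fingerprints

Fix a sufficiently small $\delta>0$ and put $m=\lceil(1+\delta)\kappa\rceil$. An ordered tuple $U$ of $m$ distinct nodes induces a graph $G[U]$ on the positions $[m]$.

**Definition 3.1 (Fingerprint).** Given a family $\mathcal H$ of graphs on $[m]$, a tuple $U$ is a *copy* if $G[U]\in\mathcal H$. A copy is a *fingerprint* if no other tuple induces the same graph.

**Lemma 3.2.** *There is a nonempty family $\mathcal H$ with the following properties under $G(n,p)$.*

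*(a) The number $Z$ of copies starting at $o$ satisfies $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$.*

*(b) Given that a fixed tuple is a copy, it is a fingerprint with probability $1-o(1)$.*

The proof is in Appendix D.

### 3.2 An Optimal Canonization

The rule has two stages. Its random choices are made once and used for all graphs.

**Keys.** Order $\mathcal H$ uniformly at random. The *key* of a node $v$ is the first member of $\mathcal H$ induced by a fingerprint starting at $v$, if there is one. This is MinHash (Broder, 1997). Different nodes of one graph have different keys.

**Labels.** Independently, give each member of $\mathcal H$ a uniform time in $[0,1]$ and a uniform ordering of $[n]$. In order of time, each node with a key takes the first free label in its key's ordering. This adapts the random-permutation assignment analyzed by Berger et al. (2020). The remaining nodes take the remaining labels in the order given by any fixed canonization.

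For every seed, the result is a canonization, because the whole procedure can be run on the fixed canonical form. It takes time $n^{O(\kappa)}$ beyond computing that form.

**Theorem 3.3.** *Let $\theta=s^{m-1}$, so that $\theta\ge s^{(1+\delta)\kappa}$. On average over the seed, the following hold uniformly in $s$.*

*(a) A common node has the same key in both graphs with probability at least $(1-o(1))\,\theta/(2-\theta)$.*

*(b) The canonization has consistency at least $\theta/9$ for large $n$. Its consistency tends to $1$ if $\theta\to1$.*

*(c) For $p=1/2$, another seeded colouring rule makes all common nodes agree simultaneously with probability at least $(1-o(1))\,s^m/(2-s^m)$.*

The proof is in Appendix E. For each $s$, some fixed seed does at least as well as the average.

## 4 Consequences

Let $\mathrm{Opt}(s)$ be the largest consistency of a canonization. The first two answers are unchanged if all colouring rules are allowed.

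**Q1: How large must the common subgraph be?** Theorems 2.5 and 3.3 give
$$\mathrm{Opt}(s)\to1\iff(1-s)\kappa\to0,\qquad \mathrm{Opt}(s)\to0\iff(1-s)\kappa\to\infty .$$
Solving (2) gives the following values.

| Density | Critical size $\kappa$ |
|---|---|
| $L\ll\sqrt{\log n}$ | $(2+o(1))\log n/L$ |
| $p=2^{-\sqrt{8\log_2n}}$ | $\sqrt{2\log_2 n}$ |
| $L\gg\sqrt{\log n}$ | $(1+o(1))\,L/\log(L^2/\log n)$ |

The middle row is the minimum, since $h\le\log2$. At higher densities, subgraphs must be large to be rare. At lower densities, they must be large to come in enough varieties.

**Q2: What survives at a fixed overlap?** Every canonization has consistency at least $1/n$, from the constant terms in (3) below. Thus, for fixed $p\le1/2$ and $s\in(0,1)$, letting $\delta\to0$ gives
$$\mathrm{Opt}(s)=n^{-\min\{1,\;2\log s/\log p\}+o(1)}.$$
Two uniformly random graphs that share 90% of their nodes can agree on $n^{0.69}$ of the shared labels in expectation. If they share 70%, no rule achieves more than $n^{o(1)}$.

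**Q3: When can the entire common subgraph agree?** This is the requirement of Dong et al., applied to the true correspondence of nodes. For $p=1/2$ and $s\ge1/2$, some colouring rule meets it with probability $1-o(1)$ if and only if $(1-s)\log n\to0$. Sufficiency is Theorem 3.3(c). Necessity follows from Q1, since such a rule has consistency $1-o(1)$.

## 5 Conclusion and Discussions

On random graphs, structure alone keeps almost all positional encodings unchanged when $o(n/\kappa)$ nodes are replaced. Beyond that point, side information of the kind used by Dong et al. is necessary for every labeling rule.

Our results are asymptotic and concern Erdős–Rényi graphs without node features. We have not determined the limit of $\mathrm{Opt}(s)$ when $(1-s)\kappa$ tends to a positive constant, or treated polynomially small $p$. Whether polynomial time suffices to reach the threshold also remains open.

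## A Proof of Theorem 2.5

Let $a_i(G)$ be the probability, over the shuffle, that $o$ receives colour $i$. These functions are invariant and nonnegative, and they sum to $1$. Each colour is used at most once, so $\mathbb Ea_i\le1/n$.

Given $C$, the expectation $\mathbb E[\chi_H(G_1)\chi_{H'}(G_2)]$ is $1$ if $H=H'$ lies inside $C$, and is $0$ otherwise. Therefore, conditionally on $o\in C$,
$$\mathrm{Con}_s(\tau)=\sum_i\mathbb E[a_i(G_1)a_i(G_2)]=\sum_i\sum_H s^{\operatorname{order}(H)}\,\widehat a_i(H)^2. \tag{3}$$

Merging colours can only increase the middle expression. Merging greedily, we may assume that there are at most $n+1$ functions, each with $\mathbb Ea_i\le2/n$. Let $b_i$ be the projection of $a_i$ onto order at most $K$. Since $\sum_i\mathbb Ea_i^2\le1$,
$$\mathrm{Con}_s(\tau)\le s^{K+1}+\sum_i\|b_i\|_2^2 .$$

For nonzero $b_i$, put $f_i=b_i/\|b_i\|_2$, so that $\|b_i\|_2=\mathbb E[a_if_i]$. Cauchy–Schwarz gives $\|b_i\|_2^2\le\mathbb Ea_i\cdot\mathbb E[a_if_i^2]$. Also $\|b_i\|_2\le\|a_i\|_2\le\sqrt{2/n}$. Hence
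$$\sum_i\|b_i\|_2^2\le\min\Big\{\tfrac2n\,\mathbb E\max_if_i^2,\ \sqrt{\tfrac2n}\,\mathbb E\max_i|f_i|\Big\}.$$
Lemmas 2.3 and 2.4 finish the proof. ∎

## B Proof of Lemma 2.3

**Preliminary.** We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable and $|\cdot|_r$ for the $\ell_r$ norm of a vector. We use the hypercontractive inequality (O'Donnell, 2014, Chapters 9–11). If a polynomial $P$ in independent uniform signs or standard Gaussians has orthonormal Walsh or Hermite coefficients $\widehat P(\beta)$, then
$$\|P\|_r^2\le\sum_\beta(r-1)^{\deg\beta}\widehat P(\beta)^2\qquad(r\ge2). \tag{4}$$

Fix $\gamma\in(0,1)$, $r\ge3$ and an integer $k\ge1$. Put
$$\sigma=2+\gamma,\quad \Phi(x)=|x|_r^\sigma,\quad F=(f_i)_i,\quad \Gamma=(2n)^{1/r}(1+\gamma)^{K/2}r^{K/(2k)} .$$
We show that $\mathbb E\Phi(F)\le n^{o(1)}\Gamma^\sigma$. Since $K\le3\log n$, this gives
$$\mathbb E\max_if_i^2\le n^{2/r+3\gamma+3(\log r)/k+o(1)}.$$
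The lemma follows by taking $r$ large, $\gamma$ small and then $k$ large.

The argument adapts the Gaussian replacement of Keevash et al. (2024) and Keller et al. (2023) from independent coordinates to nodes. It is guided by Janson's (1994) Gaussian limit for connected signed subgraph counts of fixed size.

**Step 1: One replacement.** Let $z$ be a centred random vector with finite moments, and let $g$ be a centred Gaussian vector with the same covariance. We claim that, for some $c=c(r)$ and every $x$,
$$\mathbb E\Phi(x+z)\le\mathbb E\Phi(x+g)+c\,\mathbb E\Phi(z). \tag{5}$$

With $u=x/|x|_r$, the Hessian of $\Phi$ in direction $w$ is
$$\sigma|x|_r^\gamma\Big[(r-1)\sum_i|u_i|^{r-2}w_i^2+(\sigma-r)\Big(\sum_i|u_i|^{r-2}u_iw_i\Big)^2\Big].$$
By Hölder's inequality, the bracket is bounded and Lipschitz in $u$ on the unit sphere, both with constant $O_r(|w|_r^2)$. For two points $x,x'$ we have $|u-u'|_r\le2\min\{1,|x-x'|_r/|x|_r\}$. So the Hessian, extended by zero at the origin, is $\gamma$-Hölder with constant $O_r(1)$.

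The second-order Taylor remainder at increment $w$ is therefore $O_r(\Phi(w))$. The Taylor polynomials have equal expectations at $z$ and $g$. Finally, Minkowski's inequality gives
$$\mathbb E\Phi(g)\le(\mathbb E|g|_r^r)^{\sigma/r}=O_r(1)\Big(\sum_i(\mathbb Ez_i^2)^{r/2}\Big)^{\sigma/r}\le O_r(1)\,\mathbb E\Phi(z).$$
This proves (5).

**Step 2: Replacing one node at a time.** For $W\subseteq V\setminus\{o\}$, a *$W$-block* is a nonempty set of pairs that is connected under the relation of sharing a node of $W$. Every $H$ splits uniquely into maximal $W$-blocks.

Give the $W$-blocks independent variables $\xi_B$. If $B$ touches $W$, then $\xi_B$ is a standard Gaussian. Otherwise $B$ is a single pair and $\xi_B=\chi_B$. Let $\chi_H^W$ be the product of $\xi_B$ over the maximal blocks of $H$. These products are orthonormal. Define
$$F^{W,S}=\sum_{H\text{ touching every node of }S}\widehat F(H)\,\chi_H^W .$$

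Take $u\notin W\cup S\cup\{o\}$ and write $W'=W\cup\{u\}$. The blocks avoiding $u$ are the same for $W$ and $W'$. Identify their variables and condition on them.

If $H$ touches $u$, its maximal $W'$-block through $u$ is the union of its maximal $W$-blocks through $u$. Hence, for fixed vectors $x$ and $c_B$,
$$F^{W,S}=x+\sum_Bc_B\chi_B^W,\qquad F^{W',S}=x+\sum_Bc_B\xi_B,$$
where $B$ runs over the $W'$-blocks through $u$. The first sum equals $F^{W,S\cup\{u\}}$. Its variables $\chi_B^W$ are centred, orthonormal and independent of the conditioning. So (5) gives
$$\mathbb E\Phi(F^{W,S})\le\mathbb E\Phi(F^{W',S})+c\,\mathbb E\Phi(F^{W,S\cup\{u\}}).$$

Start from $W=S=\emptyset$ and apply this to each node other than $o$. Writing $F^S=F^{W,S}$ for $W=V\setminus(S\cup\{o\})$, we obtain
$$\mathbb E\Phi(F)\le\sum_{|S|\le K}c^{|S|}\,\mathbb E\Phi(F^S). \tag{6}$$

**Step 3: Symmetric Gaussian polynomials.**

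*Claim.* Suppose $|V\setminus W|=O(1)$. Let $P=(P_i)$ consist of at most $2n$ polynomials with $\|P_i\|_2\le1$, each invariant under permutations of $W$. Suppose each is a combination of terms $\chi_H^W$ in which every pair touches $W$ and at most $K$ nodes of $W$ are used. Then $\mathbb E\Phi(P)\le n^{o(1)}\Gamma^\sigma$.

A *type* is an orbit of blocks touching $W$ under permutations of $W$. For each type $T$, change the variables $(\xi_B)_{B\in T}$ orthogonally so that one of them is the *average* $|T|^{-1/2}\sum_{B\in T}\xi_B$. Call an average *small* if its blocks have fewer than $k$ nodes in $W$. There are $O(1)$ small averages.

Give a Hermite monomial in the new variables a weight. It has a factor $1+\gamma$ for each degree in a small average, and a factor $r$ for each other degree. Let $\|\cdot\|_*^2$ be the weighted sum of squared coefficients. We first show that
$$\|P_i\|_*^2\le2(1+\gamma)^Kr^{K/k}\,\|P_i\|_2^2. \tag{7}$$

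The orbit of $H$ is determined by the multiset $T_1,\dots,T_\ell$ of its block types. Different multisets involve disjoint sets of Hermite monomials, so it suffices to treat the sum over one orbit. This sum is proportional to
$$\mathcal W(\phi)=\sum_{(B_1,\dots,B_\ell)\in T_1\times\dots\times T_\ell}\phi(B_1,\dots,B_\ell)\;{:}\xi_{B_1}\cdots\xi_{B_\ell}{:}\,.$$
Here the colons denote the Wick product, and $\phi$ indicates that the blocks use disjoint nodes of $W$.

Give $T_1\times\dots\times T_\ell$ the uniform measure. On functions symmetric in coordinates of equal type, $\mathcal W$ is a constant multiple of an $L^2$ isometry. Let $\phi=\sum_{I\subseteq[\ell]}\phi^{=I}$ be the Efron–Stein decomposition. Its level-$t$ part has the same symmetry, and is mapped to monomials of degree exactly $t$ in the variables that are not averages.

At most $K/k$ of the blocks have $k$ or more nodes in $W$. These monomials therefore have weight at most $(1+\gamma)^Kr^{K/k}r^t$. Thus (7) follows from
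$$\sum_Ir^{|I|}\|\phi^{=I}\|_2^2\le2\|\phi\|_2^2. \tag{8}$$

To prove (8), take an independent copy $B_i'$ of each coordinate, and let $U_i$ be the set of nodes of $B_i\cup B_i'$ in $W$. These sets are independent and have total size at most $2K$. Each meets any fixed set of $2K$ nodes with probability at most $\zeta=4K^2/|W|$.

The component $\phi^{=I}$ is a conditional expectation of the iterated difference of $\phi$ obtained by replacing the coordinates in $I$ by their copies. This difference has absolute value at most $2^{|I|}$. It vanishes unless every $U_i$ with $i\in I$ meets another set $U_{i'}$. In that event, at least half of these sets meet an earlier set, or at least half meet a later one.

Exposing the sets forwards or backwards bounds the probability of this event by $2\cdot2^{|I|}\zeta^{|I|/2}$. Hence
$$\sum_{I\ne\emptyset}r^{|I|}\|\phi^{=I}\|_2^2\le2\big((1+8r\sqrt\zeta)^K-1\big)=o(1).$$
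Since $\|\phi\|_2^2\ge1-K\zeta$, this proves (8) and (7).

Now expand $P_i=\sum_\beta \mathrm{He}_\beta\, P_{i,\beta}$ in orthonormal Hermite polynomials of the small averages. There are at most $(K+1)^{O(1)}=n^{o(1)}$ terms, and the two factors in each term are independent. Using $\sigma\le r$ and then (4),
$$(\mathbb E\Phi(P))^{1/\sigma}\le(2n)^{1/r}\sum_\beta\|\mathrm{He}_\beta\|_\sigma\max_i\|P_{i,\beta}\|_r\le n^{o(1)}(2n)^{1/r}\max_i\|P_i\|_* .$$
With (7), this proves the claim.

**Step 4: Summing over $S$.** Let $|S|=j\le K$. By invariance, $\|F_i^S\|_2$ depends on $S$ only through $j$. Each $H$ contributes to at most $\binom Kj$ such sets, so
$$\|F_i^S\|_2^2\le\binom Kj\Big/\binom{n-1}j\le w_j:=(2K/n)^j .$$

Let $y$ be the graph on $S\cup\{o\}$, and put $v_i(y)=\mathbb E[(F_i^S)^2\mid y]$. In the dense case $K+1\le(1-\delta/2)\omega$ for large $n$. Thus every $y$ has probability
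$$\mathsf P(y)\ge p^{j(j+1)/2}\ge n^{-j(1-\delta/2)}.$$
This is where the clique number enters.

Put $A_j=w_j^{\sigma/2}n^{j(1-\delta/2)\gamma/2}$. From $\mathbb Ev_i\le w_j$ and $v_i(y)\le w_j/\mathsf P(y)$ we get
$$\mathbb Ev_i^{\sigma/2}\le A_j,\qquad \mathsf P(y)\max_iv_i(y)^{\sigma/2}\le A_j .$$
For large $n$,
$$(cn)^jA_j=\big(c(2K)^{\sigma/2}n^{-\delta\gamma/4}\big)^j\le n^{-j\delta\gamma/5}.$$

Let $J=\lceil10/(\delta\gamma)\rceil$. For $j\le J$ there are $O(1)$ possible graphs $y$. The claim, applied conditionally on each, gives $\mathbb E\Phi(F^S)\le n^{o(1)}\Gamma^\sigma A_j$.

For $j>J$, use $|\cdot|_r\le|\cdot|_\sigma$. Given $y$, each $F_i^S$ is a Gaussian polynomial of degree at most $K$, so (4) gives $\mathbb E\Phi(F^S)\le2n\Gamma^\sigma A_j$. Substituting in (6),
$$\mathbb E\Phi(F)\le\Gamma^\sigma\Big(n^{o(1)}+2n\sum_{j>J}n^{-j\delta\gamma/5}\Big)\le n^{o(1)}\Gamma^\sigma. \qquad∎$$

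## C Proof of Lemma 2.4

In the sparse case $(\log n)^{O(K)}=n^{o(1)}$. At the cost of a factor $K+1$, we may assume that all terms of all $f_i$ have the same order $j\ge1$, since constants contribute at most $1$.

**Step 1: Symmetrization.** We follow the standard method for U-statistics (de la Peña and Giné, 1999). Group the terms by the set $U$ of nodes other than $o$ that they touch:
$$f_i=\sum_{|U|=j}g_i(G[o,U]),\qquad \binom{n-1}j\mathbb Eg_i^2\le1 .$$
By invariance, $g_i$ is a single function of the rooted isomorphism class.

Add a new node $u'$ for each $u\ne o$, and extend $G$ to $G^+\sim G(2n-1,p)$. Let $\Delta_i(U)$ be the sum of $\pm g_i(G^+[o,U'])$ over the $2^j$ sets $U'$ obtained by replacing some nodes $u\in U$ by $u'$. The sign is the parity of the number of replacements.

Every term with a replacement has conditional mean zero given $G$. So $f_i=\mathbb E[\sum_U\Delta_i(U)\mid G]$. Exchanging $u$ and $u'$ preserves the law of $G^+$ and negates precisely the $\Delta_i(U)$ with $u\in U$. For independent uniform signs $\varepsilon_u$, Jensen's inequality and (4) with $r=\log n$ therefore give
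$$\mathbb E\max_i|f_i|\le\mathbb E\max_i\Big|\sum_U\Delta_i(U)\prod_{u\in U}\varepsilon_u\Big|\le n^{o(1)}\,\mathbb E\max_i\Big(\sum_U\Delta_i(U)^2\Big)^{1/2}.$$

A *pattern* $y$ of order $t$ is a graph on a root and $t$ numbered positions. Let $\mathsf P(y)$ be its probability under $G(t+1,p)$, and put $\pi(y)=n^t\mathsf P(y)$. Let $X_y$ count the ordered $t$-tuples in $G^+$ that induce $y$ with root $o$.

Summing over patterns of order $j$, we have
$$\sum_U\Delta_i(U)^2\le\frac{2^j}{j!}\sum_yX_y\,g_i(y)^2,\qquad \frac1{j!}\sum_y\pi(y)\,g_i(y)^2\le2 .$$
Consequently,
$$\mathbb E\max_i|f_i|\le n^{o(1)}\,\mathbb E\max_y\sqrt{X_y/\pi(y)}. \tag{9}$$

**Step 2: A large count needs a rare subpattern.** We use the moment argument of Janson et al. (2004). Let $y[S]$ be the pattern induced by the root and a set $S$ of positions, and put $\pi_*(y)=\min_S\pi(y[S])$. Set $a=K^2+2$.

Condition on the graph spanned by $o$ and at most $a$ tuples. Classify a further tuple by the set $S$ of its positions that lie in the earlier tuples. The conditional mean of $X_y$ is then at most
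$$\sum_S(aK)^{|S|}(2n)^{j-|S|}\frac{\mathsf P(y)}{\mathsf P(y[S])}\le(aK+2)^K\frac{\pi(y)}{\pi_*(y)} .$$
Expanding $X_y^a$ one tuple at a time shows that $\|X_y\|_a$ obeys the same bound. There are at most $2^a$ patterns of order $j$, so
$$R=\max_yX_y\,\pi_*(y)/\pi(y)\quad\text{satisfies}\quad\|R\|_2\le\|R\|_a\le n^{o(1)}.$$

Let $Y$ be the largest value of $1/\pi(y)$ over patterns of order at most $K$ with $X_y\ge1$. Subpatterns of an occurring pattern also occur. Hence the maximum in (9) is at most $\sqrt{RY}$.

**Step 3: Counting rare patterns.** Put $N=n^{1-\delta}$. Since $\Pr[X_y\ge1]\le2^K\pi(y)$,
$$\mathbb EY^{2/3}\le N^{2/3}+2^K\sum_{y:\ \pi(y)<1/N}\pi(y)^{1/3}.$$

Consider the patterns in this sum with order $t$ and $e$ edges. As $pK^2\to0$, they have $\pi(y)=(1-o(1))p^{e-dt}$. So $p^{e-dt}\le2/N$ and $e>dt$.

Put $M=\binom{t+1}2$ and $x=dt/M=\omega/(t+1)$, so that $x<1$. By (1), the number of these patterns is at most
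$$\binom Me\le x^{-e}(1-x)^{e-M}=\exp(Mh(x))\Big(\frac{1-x}x\Big)^{e-dt}\le Nn^{o(1)}(K+1)^{e-dt}.$$
Since $K+1=p^{-o(1)}$, they contribute at most
$$Nn^{o(1)}(2/N)^{1/3-o(1)}=N^{2/3}n^{o(1)}.$$
There are $O(K^3)$ pairs $(t,e)$, so $\mathbb EY^{2/3}\le N^{2/3}n^{o(1)}$. By Hölder's inequality,
$$\mathbb E\sqrt{RY}\le(\mathbb ER^2)^{1/4}(\mathbb EY^{2/3})^{3/4}\le N^{1/2}n^{o(1)}.$$
Together with (9), this proves the lemma. ∎

## D Proof of Lemma 3.2

Put
$$M=\binom m2,\qquad e=\lceil(m+\delta/2)d\rceil,\qquad q=e/M .$$
Then $q\sim\omega/m\le1/(1+\delta)$, and $q\to1/(1+\delta)$ in the dense case. Our assumption on $p$ gives $d\gg\log m$. For $0\le j\le m$, write $j^*=\min\{j,m-j\}$ and $\lambda_j=\binom j2/M$.

**The family.** As in Balister et al. (2019), we keep only graphs whose edges are evenly spread. Put $\varepsilon=((\log m)/d)^{1/3}$. Let $\mathcal H$ consist of the asymmetric graphs on $[m]$ with $e$ edges in which every $j$-set spans $\lambda_je\pm\varepsilon dj^*$ edges.

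Almost every graph with $e$ edges belongs to $\mathcal H$. Wright (1971) shows that almost all are asymmetric when $\min\{e,M-e\}/m-\frac12\log m\to\infty$, which holds here. For the edge counts, consider the edges inside the $j$-set if $j\le m/2$, and all other edges if $j>m/2$. Their number is hypergeometric with mean at most $3dj^*$. Chernoff's bound gives failure probability $2\exp(-\Omega(\varepsilon^2dj^*))$. Since $\varepsilon^2d\gg\log m$, a union bound over the at most $m^{j^*}$ sets of each size $0<j<m$ suffices.

Let $\mathsf P_x$ denote probability under edge density $x$. It is constant on $\mathcal H$. For $x\in\{p,q\}$ we have $|\log(x/(1-x))|=O(L)$. As $dL=\log n$, every $y\in\mathcal H$ and every $j$-set $S$ satisfy
$$\mathsf P_x(y[S])=\mathsf P_x(y)^{\lambda_j}\,n^{o(j^*)}, \tag{10}$$
uniformly in $j$.

Define $\Theta=\log\big(n^{m-1}\mathsf P_p(y)/\mathsf P_q(y)\big)$. We claim that
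$$n^m\mathsf P_p(y)\le n^{-\delta/2},\qquad \Theta\gg m\log m. \tag{11}$$
The first inequality follows from the choice of $e$. For the second,
$$\Theta\ge M\big[h(q)+(1-q)\log(1-p)\big]-(1+\delta/2+o(1))\log n .$$

In the dense case, the bracket is at least $(1-q)\log\frac1{2(1-q)}$, which tends to a positive constant. Since $M\gg\log n$, we get $\Theta=\Omega(m^2)$.

In the sparse case, $pM\to0$ and $Mh(q)\sim\Psi(m)\ge(1+\delta)\log n$ by (1). So $\Theta\ge(\delta/2-o(1))\log n\gg m\log m$.

**Part (a).** A binomial variable with parameters $(M,q)$ equals its mode $e$ with probability at least $1/(M+1)$. Thus, for large $n$,
$$\mu:=\mathbb EZ\ge\exp(\Theta)/m^2 .$$

Condition on $G[U]=y\in\mathcal H$ for a tuple $U$ starting at $o$. Tuples that share only $o$ with $U$ contribute at most $\mu$ to the conditional mean of $Z$.

At most $m^{2j}n^{m-j}$ tuples share $j\ge2$ nodes with $U$. Let $y_0$ be the graph on the shared positions of one of them. That tuple is a copy with conditional probability
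$$\sum_{y'\in\mathcal H\text{ extending }y_0}\frac{\mathsf P_p(y')}{\mathsf P_p(y_0)}\le\frac{\mathsf P_p(y)}{\mathsf P_q(y)}\cdot\frac{\mathsf P_q(y_0)}{\mathsf P_p(y_0)} .$$
If the sum is nonempty, (10) applies to $y_0$. The contribution of these tuples, divided by $\mu$, is therefore at most
$$m^{2j+2}\,n^{-(j-1)(m-j)/m+o(j^*)}\exp(-\lambda_j\Theta).$$
For $2\le j\le m/2$, this is at most $n^{-j/5}$. For $j>m/2$, it is at most $m^{2m+2}\exp(-\Theta/5)$. By (11), the sum over $j$ is $o(1)$. This proves (a).

**Part (b).** Again condition on $G[U]=y$. Since $y$ is asymmetric, any other tuple inducing $y$ shares $j<m$ nodes with $U$. For $j=0$, the expected number of such tuples is at most $n^{-\delta/2}$. For $j\ge1$, (10) and (11) give, for every $j$-set $S$,
$$n^{m-j}\frac{\mathsf P_p(y)}{\mathsf P_p(y[S])}\le n^{-j(m-j)/(m-1)+o(j^*)}\le n^{-j^*/3}. \tag{12}$$
If $j\le m/2$, the expected number is thus at most $(m^2n^{-1/3})^j$.

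For $j>m/2$ we count node sets, of which there are at most $(mn)^{j^*}$. All degrees in $y$ are $(1+o(1))qm$. Let $b$ be the number of subsets of $[m]$ with size in this range. In the sparse case, $b\le2^m=n^{o(1)}$. In the dense case, $b\le\exp((h(q)+o(1))m)$ and $m\le4\log n$. So $b\le n^{1/10}$ in both cases, provided $\delta$ is small enough.

On a given node set, at most $b^{j^*}$ configurations of the pairs at the new nodes produce a graph isomorphic to $y$. Each has probability $\mathsf P_p(y)/\mathsf P_p(y[S])$ for some $j$-set $S$. By (12), the total probability is at most $(mbn^{-1/3})^{j^*}$. Summing over $j$ gives $o(1)$. ∎

## E Proof of Theorem 3.3

**Part (a).** Condition on $o\in C$, and write $\mu=\mathbb EZ$. By Lemma 3.2(a), there is $\eta\to0$ with
$$\mathbb E\big[Z\,\mathbf 1\{Z>(1+\eta)\mu\}\big]=o(\mu).$$
Call a tuple starting at $o$ *good* in a graph if it is a fingerprint and $Z\le(1+\eta)\mu$. By symmetry and Lemma 3.2(b), a tuple is good with probability $1-o(1)$, given that it is a copy.

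Let $Q$ count the tuples inside $C$ that are good in both graphs. Given $C$ and the common subgraph, $G_1$ and $G_2$ are independent and identically distributed. For $U\subseteq C$, the common subgraph determines whether $U$ is a copy. Cauchy–Schwarz therefore gives
$$\Pr[U\text{ good in both}\mid C]\ge\Pr[U\text{ copy}]\cdot\Pr[U\text{ good}\mid U\text{ copy}]^2 .$$
Each tuple lies inside $C$ with probability $\theta$, so $\mathbb EQ\ge(1-o(1))\theta\mu$.

If $Q>0$, the node $o$ has at most $(1+\eta)\mu$ candidate keys in each graph, and the $Q$ tuples supply $Q$ distinct common candidates. One of these comes first among all candidates with probability at least
$$\frac Q{2(1+\eta)\mu-Q}.$$
This expression is increasing and convex in $Q$, so Jensen's inequality proves (a).

**Part (b).** Fix the graphs and their keys, and consider a key used in both graphs. Let $O_1,O_2$ be the sets of labels taken before its turn. Its own ordering is independent of these sets, so it receives different labels with probability
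$$\frac{|O_1\triangle O_2|}{n-|O_1\cap O_2|}\le\frac{|O_1\cup O_2|}n. \tag{13}$$
Given that its time is $t$, the right side has mean at most $2t$. The labels thus agree with probability at least $\int_0^{1/2}(1-2t)\,dt=1/4$. With (a), this gives consistency at least $\theta/9$.

Now let $D$ be the number of keys used in exactly one graph. Process both graphs together in order of time. Each of those $D$ keys increases $|O_1\triangle O_2|$ by at most one.

A shared key does not increase it. Indeed, if the key takes two different labels, then the one earlier in its ordering was already taken in the other graph. That label leaves the symmetric difference, and at most one label enters. Hence $|O_1\triangle O_2|\le D$ throughout.

Successive shared keys see different numbers of free labels in $G_1$. By the left side of (13), the expected number of shared keys with different labels is at most
$$\sum_{i=1}^n\min\{1,D/i\}\le2\sqrt{Dn}.$$
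If $\theta\to1$, then $s\to1$, and (a) shows that all but $o(n)$ nodes keep their keys in expectation. So $\mathbb ED=o(n)$, and the consistency tends to $1$.

**Part (c).** Call a tuple *separating* if the nodes outside it have distinct neighbourhoods in it. For $p=1/2$, a fixed tuple is separating with probability at least $1-n^22^{-m}=1-o(1)$, independently of the graph it induces.

Among all separating fingerprints, choose the one whose graph comes first in the ordering of $\mathcal H$. Colour its nodes by their positions, and all other nodes by their neighbourhoods in it, as in Babai et al. (1980). If there is no such fingerprint, use any fixed canonization.

The total number of copies is a sum of $n$ variables distributed as $Z$. By Minkowski's inequality, it also satisfies the second-moment estimate of Lemma 3.2(a). The proof of (a) thus applies to separating fingerprints with any first node, with $s^m$ in place of $\theta$. With probability at least $(1-o(1))s^m/(2-s^m)$, both graphs choose the same tuple inside $C$. In that event every node of $C$ receives the same colour in both graphs. ∎
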